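\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\maxdet}{\mathsf{MAXDET}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\title{Composable Coresets for Determinant Maximization: Radial Kernels Escape the $k^k$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
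Determinant maximization asks for the $k$ vectors of largest volume in a given set. It is the MAP problem for determinantal point processes (DPPs). For arbitrary vectors, a composable coreset of polynomial size must lose a factor of $k^{k-o(k)}$, and earlier work has aimed to approach this bound with simple algorithms. In applications, however, the vectors are often defined by a radial kernel on points of $\RR^D$, together with quality scores.

We show that the barrier then disappears for every fixed $D$. For \emph{every} radial kernel, a single greedy algorithm that sees only the Gram matrix gives a composable coreset of size $\mathrm{poly}(k)$ with approximation factor $C^k$, where $C$ is an absolute constant. For this class of kernels, the factor is optimal up to the value of $C$. For the Gaussian kernel, size $k\cdot O(D/\eps)^{D+1}$ suffices for the factor $(1+\eps)^k$, and size $k\cdot\Omega(1/\eps)^{(D-1)/2}$ is necessary. At the price of logarithmic factors in the size, the Gaussian coreset is found by two runs of the ordinary Greedy algorithm on a modified kernel. None of the sizes depends on the number of points, their spread, the bandwidth, or the quality scores.
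\end{abstract}

\section{Introduction}
An instance of \emph{determinant maximization} consists of a set $P$ of $n$ vectors and an integer $k$. One looks for $k$ of the vectors whose Gram determinant, which is the square of the volume they span, is as large as possible. We write $\maxdet_k(P)$ for the optimum. This is MAP inference for determinantal point processes, a standard model of diversity \cite{KT12}, and it is also the maximum entropy sampling problem of spatial statistics \cite{SW87}. A factor of $e^{k+o(k)}$ can be achieved in polynomial time \cite{Nik15}, while a factor of $c^k$ is NP-hard for some $c>1$ \cite{CM13}.

When the data is spread over many machines or arrives in a stream, it is natural to summarize each part separately. A map $c$ that sends every data set to one of its subsets is an \emph{$\alpha$-composable coreset} \cite{IMMM14} if all data sets $P_1,\ldots,P_m$ satisfy
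\begin{equation}\label{eq:composable}
\maxdet_k\Big(\bigcup_i P_i\Big)\le \alpha\cdot\maxdet_k\Big(\bigcup_i c(P_i)\Big).
\end{equation}
Its \emph{size} is the largest value of $|c(P)|$.

Indyk, Mahabadi, Oveis Gharan and Rezaei \cite{IMOR20} obtained $\alpha=\tilde O(k)^k$ with size $\tilde O(k)$. They also proved that every coreset of polynomial size has $\alpha\ge k^{k-o(k)}$. Later work took this barrier as its target. Local search achieves $O(k)^{2k}$ and Greedy achieves $2^{O(k^2)}$ \cite{MIOR19}. Factors of the form $k^{O(k)}$ extend to strongly Rayleigh distributions and to partition constraints \cite{AV22,MV22}. Gollapudi, Mahabadi and Sivashankar \cite{GMS23} sought to explain the practical success of Greedy through local optimality, and stated the bound $O(k)^{3k}$ for it (see Remark~\ref{rem:kahan}). Their experiments indicate that real inputs are far more benign than the worst case.

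The barrier is a statement about arbitrary vectors. A typical DPP has more structure. Each item has a location $x\in\RR^D$ and a quality $q_x>0$, and the Gram matrix has entries $q_xK(x,y)q_y$ for a kernel $K$ that depends only on $\|x-y\|$. The experiments of \cite{MIOR19}, for example, use the Gaussian kernel. In spatial applications $D$ is $2$ or $3$. Even then the vectors span an infinite-dimensional space and $k$ is unbounded.

The usual low-dimensional tools do not cover this setting. The size of an $\eps$-kernel \cite{AHV04} is exponential in the dimension of the vectors. Metric nets work for diversity measures based on pairwise distances \cite{CPPU17}, but a kernel determinant is sensitive to approximate algebraic relations, such as collinearity, that a net does not see. We know of no earlier guarantee better than $k^{\Theta(k)}$ for coresets of size $\mathrm{poly}(k)$, even for the Gaussian kernel in the plane.

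\paragraph{Our contribution.} We prove that in fixed dimension, every radial kernel admits $2^{O(k)}$-composable coresets of size $\mathrm{poly}(k)$ (Theorem~\ref{thm:radial}). This covers the Gaussian, Laplace, Mat\'ern and rational quadratic kernels and all their mixtures, with arbitrary qualities. The constant in the exponent is absolute, and an exponential loss is unavoidable already for mixtures of two Gaussians (Theorem~\ref{thm:radial-tight}).

For a single Gaussian much more is true. Coresets of size linear in $k$ achieve the factor $(1+\eps)^k$, and ordinary Greedy, run twice on a modified kernel, achieves it with nearly linear size (Theorem~\ref{thm:gauss}). Replacing $\eps$ by $\eps/2k$ gives $(1+\eps)$-composable coresets of polynomial size. The size must grow exponentially with $D$ (Theorem~\ref{thm:gauss-tight}). Section~\ref{sec:apps} draws consequences for distributed, streaming and offline algorithms.

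\subsection{Preliminaries}
The notation $O_D(\cdot)$ hides factors that depend only on $D$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\Pi_H$ for the orthogonal projection onto a subspace $H$. Running times count arithmetic operations, kernel evaluations, and calls to a semidefinite programming (SDP) solver.

\subsubsection{Radial Kernels}
Let $G_t(x,y)=e^{-t\|x-y\|^2/2}$. A \emph{radial kernel} on $\RR^D$ is a mixture
\[
K(x,y)=\int_{[0,\infty)}G_t(x,y)\,d\nu(t),
\]
where $\nu$ is a probability measure. By Schoenberg's theorem \cite{Sch38}, these are exactly the continuous functions of $\|x-y\|$ that have $K(x,x)=1$ and are positive semidefinite in every dimension.

A \emph{feature map} is a map $\phi$ into a real Hilbert space $\Hc$ with $\ip{\phi(x)}{\phi(y)}=K(x,y)$. Two feature maps of the same kernel differ by an isometry between their closed spans, so we may use whichever is convenient. For $G_1$ we use
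\[
g(x)=e^{-\|x\|^2/2}\big(x^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\NN^D}\in\ell_2(\NN^D).
\]
Then $g(\sqrt t\,x)$ is a feature map of $G_t$. The vectors $g(x)$ at distinct locations are linearly independent.

An \emph{item} is a location with a quality. We denote it by its location $x$, and its vector is $v_x=q_x\phi(x)$. Data sets are finite sets of items.

\subsubsection{Heights}
Let $\Qc_k$ be the set of self-adjoint operators with $0\preceq Q\preceq I$ and $\tr Q\le k$. Define
\[
h_Q(v)=\ip{v}{(I-Q)v},\qquad h_Q(P)=\max_{x\in P}h_Q(v_x),\qquad h_Q(\emptyset)=0.
\]
If $Q=\Pi_H$, then $h_Q(v)=\dist(v,H)^2$. The next definition is therefore a convex version of the directional height coresets of \cite{MIOR19}.

\begin{definition}[Height Coreset]
A subset $S\subseteq P$ is a $(k,\beta)$-height coreset of $P$ if $h_Q(P)\le\beta\, h_Q(S)$ for every $Q\in\Qc_k$.
\end{definition}

Compressing $Q$ to the span of the vectors keeps it in $\Qc_k$ and changes none of their heights. Hence the definition depends only on the Gram matrix. We also use the following rounding step. If $Q\in\Qc_k$ and $H$ is spanned by the eigenvectors of $Q$ with eigenvalue above $1/2$, then
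\begin{equation}\label{eq:round}
\dim H\le 2k\qquad\text{and}\qquad \dist(v,H)^2\le 2h_Q(v)\ \text{ for all } v.
\end{equation}

\begin{lemma}[{\cite[Lemma 3.3]{MIOR19}}]\label{lem:height}
If $c(P)$ is always a $(k,\beta)$-height coreset of $P$, with $\beta\ge1$, then $c$ is a $\beta^k$-composable coreset.
\end{lemma}
\begin{proof}
Let $W$ be a $k$-set with positive determinant, let $x\in W\cap P_i$, and let $Q$ project onto the span of $W-x$. Some $y\in c(P_i)$ has $h_Q(v_y)\ge h_Q(v_x)/\beta$. Exchanging $x$ for $y$ divides the determinant by at most $\beta$. At most $k$ exchanges move an optimal set into the union of the coresets.
\end{proof}

\subsubsection{The Greedy Algorithm}
Greedy \cite{CM09} repeatedly picks a vector farthest from the span of the vectors already picked. We write $\sigma_j$ for this distance at step $j$, so that $\sigma_1\ge\sigma_2\ge\cdots$. Implemented as pivoted Cholesky factorization, $s$ steps take $O(ns)$ kernel evaluations and $O(ns^2)$ arithmetic operations.

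\begin{remark}\label{rem:kahan}
The bound in \cite{GMS23} is derived from the assertion that one swap increases the volume of the Greedy solution by a factor of at most $1+\sqrt k$. This assertion fails on matrices of Kahan's type \cite{Kah66}. With $c=0.9$, $\eta=0.1$ and $k=3$, Greedy picks the first three of
\[
(1,0,0),\quad(-c,\eta,0),\quad(-c,-c\eta,\eta^2),\quad(-c,-c\eta,-c\eta^2).
\]
Replacing the first by the fourth multiplies the volume by $c(1+c)^2=3.249>1+\sqrt3$. The argument in \cite{GMS23} bounds the norm of the inverse of a unit triangular matrix by its eigenvalues, which is not valid. We do not use the assertion. In Section~\ref{sec:twice} we control the coefficients by regularizing Greedy instead.
\end{remark}

\subsection{Outline of our approach}
By Lemma~\ref{lem:height}, it is enough to answer the following question.
\[
\textit{How many items are needed to preserve all heights up to a constant?}
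\]
Algorithm~\ref{alg:witness} takes the direct route. As long as some $Q$ witnesses that the current set is not a height coreset, it adds the item that is highest for $Q$. This is the weak spanner algorithm of \cite{IMOR20}, with operators from $\Qc_k$ in place of directions. A witness can be found with $n$ SDPs of dimension at most $|S|+1$: for each $x\in P$, maximize $h_Q(v_x)-\beta h_Q(S)$ over the $Q\in\Qc_k$ supported on the span of $S+x$.

The output is a $(k,\beta)$-height coreset by construction, so the whole difficulty is to bound the number of steps. For arbitrary vectors and constant $\beta$, it can be exponential in $k$. The authors of \cite{IMOR20} expected their algorithm to tolerate a much smaller threshold on many real inputs. Our two main theorems prove statements of this kind.

\begin{theorem}[Radial Kernels]\label{thm:radial}
For every radial kernel on $\RR^D$, Algorithm~\ref{alg:witness} with $\beta=10^7$ is a $\beta^k$-composable coreset of size $O_D\big(k^{D+2}\log^D(2k)\big)$.
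\end{theorem}

We have not optimized the constant $10^7$. For the Gaussian kernel, define the \emph{lift} $P^{(r)}$ by replacing each item $(x,q_x)$ with $(\sqrt r\,x,\,q_x^r)$. This raises every entry of the Gram matrix to the power $r$.

\begin{theorem}[Gaussian Kernel]\label{thm:gauss}
Let $K$ be a Gaussian kernel on $\RR^D$ and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:witness}, run on a lift of $P$, finds a $(k,1+\eps)$-height coreset of $P$ of size $k\cdot O(D/\eps)^{D+1}$.
\item[(b)] Algorithm~\ref{alg:double}, run on a lift of $P$, finds one of size at most
\[
s=O_D\big(k\,\eps^{-D-1}\log^{D+3}(2k/\eps)\big)
\]
with $O(ns)$ kernel evaluations, $O(ns^2)$ arithmetic operations, and no SDP.
\end{enumerate}
In particular, both maps are $(1+\eps)^k$-composable coresets.
\end{theorem}

A long run of Algorithm~\ref{alg:witness} yields a large, nearly triangular matrix, which must be far from every matrix of low rank. We use the kernel to reach the opposite conclusion. For Theorem~\ref{thm:radial}, the key is a structure theorem: if the vectors of a radial kernel lie near an $\ell$-dimensional subspace, then up to a comparable error they are piecewise polynomial, with $O_D(\ell^2)$ pieces and degree $O_D(\ell)$. For Theorem~\ref{thm:gauss}, the key is an exact identity: a product of $r$ Gaussian height functions is a height function for the lift, and its trace is at most $r^D$ times the sum of the traces.

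Several auxiliary ideas are borrowed. Taking powers to improve an approximation factor appears in \cite{BBCL12,Bar14}, and entrywise powers are used for rank bounds in \cite{Alo09}. Multiplying by a reproducing kernel is used for polynomial norming sets in \cite{BV19}, and our choice of weights is a regularized form of Forster's scaling \cite{For02}. The convergence estimate for Greedy in Section~\ref{sec:twice} follows \cite{BCD11,DPW13}. Greedy with a regularized kernel is studied in \cite{SWH18}.

\begin{algorithm}[H]
\caption{Witness Greedy}\label{alg:witness}
\begin{algorithmic}
\STATE {\bfseries Input:} A data set $P$, an integer $k$, and $\beta>1$.
\STATE Set $S=\emptyset$.
\WHILE{some $Q\in\Qc_k$ has $h_Q(P)>\beta\,h_Q(S)$}
\STATE Add to $S$ an item $x\in P$ that maximizes $h_Q(v_x)$.
\ENDWHILE
\STATE {\bfseries Return} $S$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
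\caption{Double Greedy}\label{alg:double}
\begin{algorithmic}
\STATE {\bfseries Input:} A data set $P$ with Gram matrix $\Gamma$, and an integer $k$.
\STATE Set $s_1=T(2k)$ and $s_2=T(s_1)$, where $T(\ell)=\ell+1+2\ell\lceil\log_2(2\ell)\rceil$.
\STATE If $|P|\le s_2$, return $P$.
\STATE Run $s_1$ steps of Greedy on $\Gamma$ to obtain $S_1$, and set $\lambda=\sigma_{s_1}^2$.
\STATE Run $s_2$ steps of Greedy on $\Gamma+\lambda I$ to obtain $S_2$.
\STATE {\bfseries Return} $S_1\cup S_2$.
\end{algorithmic}
\end{algorithm}

\section{Witness Greedy Stops Early for Every Radial Kernel}\label{sec:radial}

We begin with two lemmas that hold for arbitrary vectors. The first extracts a nearly triangular matrix from a long run. Multiplying all qualities by a common factor does not affect the run. For indexed items $x_j$ we abbreviate $v_j=v_{x_j}$ and $q_j=q_{x_j}$.

\begin{lemma}\label{lem:run}
Suppose Algorithm~\ref{alg:witness} makes at least $2m$ steps. After scaling the qualities by a common factor, there are items $x_1,\ldots,x_m$, vectors $a_1,\ldots,a_m$, and an operator $Q\in\Qc_k$ such that
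\[
h_Q(v_j)\le\tfrac12,\qquad \|a_i\|^2\le2\beta^{-1/2}\qquad\text{for all }i,j,
\]
and the matrix $E_{ij}=\ip{a_i}{v_j}$ satisfies
\[
E_{ii}=1,\qquad |E_{ij}|\le1\ \text{ for all }i,j,\qquad |E_{ij}|\le\beta^{-1/2}\ \text{ for }j<i.
\]
\end{lemma}
\begin{proof}
For $i\le2m$, let $Q_i$ and $x_i$ be the witness and the item of step $i$. Put $\lambda_i=h_{Q_i}(v_i)>0$. Then $h_{Q_i}(v_j)\le\lambda_i$ for all $j$, and $h_{Q_i}(v_j)\le\lambda_i/\beta$ for $j<i$. Let $a_i=(I-Q_i)v_i/\lambda_i$. Since $(I-Q_i)^2\preceq I-Q_i$, we have $\|a_i\|^2\le1/\lambda_i$. Also $\ip{a_i}{v_i}=1$, and Cauchy--Schwarz gives $\ip{a_i}{v_j}^2\le h_{Q_i}(v_j)/\lambda_i$. So the conditions on $E$ hold for every subsequence.

Let $\mu=\min_i\lambda_i$. If $m$ indices have $\lambda_i\ge\sqrt\beta\mu$, keep them, let $Q$ be the witness of a step that attains $\mu$, and set $\lambda=\mu$. Otherwise there are $m+1$ indices with $\lambda_i<\sqrt\beta\mu$. Keep the first $m$ of these, let $Q$ be the witness of the last, and set $\lambda=\mu/\sqrt\beta$. In both cases the kept indices satisfy $h_Q(v_j)\le\lambda$ and $\|a_i\|^2\le1/(\sqrt\beta\lambda)$. Now scale so that $\lambda=1/2$.
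\end{proof}

The second lemma says that a triangular matrix is far from having low rank. Related estimates appear in \cite{IMOR20,DPW13}.

\begin{lemma}\label{lem:tri}
Let $U$ be a $2R\times2R$ upper triangular matrix with unit diagonal, and let $A$ have rank at most $R$. Then $\|U\|_F\,\|U-A\|_*\ge R^{3/2}$.
\end{lemma}
\begin{proof}
The singular values $s_1\ge\cdots\ge s_{2R}$ of $U$ have product $1$. The first $R$ have geometric mean at most $\|U\|_F/\sqrt R$. By Weyl's inequality $s_{R+i}\le s_i(U-A)$, so the last $R$ have geometric mean at most $\|U-A\|_*/R$.
\end{proof}

The kernel enters through the following structure theorem.

\begin{theorem}[Piecewise Polynomial Approximation]\label{thm:structure}
Let $K$ be a radial kernel on $\RR^D$ and let $\ell\ge1$. Suppose $\dist(v_x,H)\le1$ for all $x\in P$, where $\dim H\le\ell$. Then $P$ can be partitioned into $O_D(\ell^2)$ pieces with the following property. For each piece there is a polynomial map $\psi:\RR^D\to\Hc$, of degree less than $N=8(\ell+D)$ in each variable, such that every item of the piece satisfies
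\[
\|v_x-q_x\psi(x)\|\le7.
\]
\end{theorem}

We first show how it implies the coreset bound.

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
The approximation factor follows from Lemma~\ref{lem:height}. Suppose the algorithm makes at least $2m$ steps, and apply Lemma~\ref{lem:run}. By \eqref{eq:round}, Theorem~\ref{thm:structure} applies to $x_1,\ldots,x_m$ with $\ell=2k$. Choose an integer $r=O_D(\log 2k)$ with $(8/3)^r\ge6(rN)^D$, and let $R=(rN)^D$. We show that each piece has fewer than $2R$ items. This gives $m=O_D(k^2R)$, as required.

Suppose a piece has $2R$ items. Restrict all indices to them, keeping their order, and put $F_{ij}=\ip{a_i}{q_j\psi(x_j)}$. Then
\[
|F_{ij}-E_{ij}|\le7\sqrt2\,\beta^{-1/4}<0.18 .
\]
Hence $F_{ii}\ge4/5$, all entries have $|F_{ij}|\le6/5$, and $|F_{ij}|\le1/5$ for $j<i$.

Let $A_{ij}=(F_{ij}/F_{ii})^r$. Each row of $A$ has the form $(q_j^r\,p(x_j))_j$ for a real polynomial $p$ of degree less than $rN$ in each variable. So $A$ has rank at most $R$. Let $U$ be the upper triangular part of $A$, including its unit diagonal. Then
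\[
\|U\|_F\le2R\,(3/2)^r,\qquad \|U-A\|_*\le\sqrt{2R}\,\|U-A\|_F\le(2R)^{3/2}4^{-r}.
\]
Lemma~\ref{lem:tri} gives $(8/3)^r\le2^{5/2}R<6R$, contrary to the choice of $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
An item of higher quality is sensitive to finer scales of the kernel, and the number of scales is unbounded. We use $H$ to select $O(\ell)$ scales that suffice.

Take $\Hc=L^2(\nu;\ell_2(\NN^D))$ and $\phi(x)(t)=g(\sqrt t\,x)$. For a Borel set $J\subseteq[0,\infty)$, let $\Pi_J$ be multiplication by the indicator of $J$. Thus $\|\Pi_Jv_x\|^2=q_x^2\nu(J)$. Define the \emph{cutoff} of an item by
\[
\tau_x=\min\{t\ge0:\ q_x^2\,\nu((t,\infty))\le4\}.
\]
The minimum exists because the tail of $\nu$ is right-continuous and tends to zero.

The set function $\mu(J)=\tr(\Pi_H\Pi_J\Pi_H)$ is a measure of total mass at most $\ell$. Put $t_0=0$ and $t_i=\sup\{t:\mu((t_{i-1},t))\le1/2\}$, stopping when $t_i=\infty$. Each open interval $(t_{i-1},t_i)$ has mass at most $1/2$. If $t_i$ is finite, then $(t_{i-1},t_i]$ has mass at least $1/2$. So there are at most $2\ell+1$ intervals. Group the items according to the interval $[t_{i-1},t_i)$ that contains their cutoff, and fix one group, with interval $[a,b)$.

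We show that on this group, the scales up to $a$ determine the whole vector. Let $\Pi=I-\Pi_{(a,b)}$. For $u\in H$ we have $\|\Pi_{(a,b)}u\|^2\le\mu((a,b))\|u\|^2$, and therefore $\|\Pi u\|^2\ge\|u\|^2/2$. Hence there is a linear map $L$ with $\|L\|\le\sqrt2$ and $L\Pi u=u$ for all $u\in H$. For an item of the group, write $v_x=u+e$ with $u\in H$ and $\|e\|\le1$. Then
\[
v_x-L\Pi_{[0,a]}v_x=e-L\Pi e+L\Pi_{[b,\infty)}v_x.
\]
Since $\tau_x<b$, we have $\|\Pi_{[b,\infty)}v_x\|\le2$. It follows that
\begin{equation}\label{eq:lowpass}
\|v_x-L\Pi_{[0,a]}v_x\|\le1+3\sqrt2 .
\end{equation}

If $a=0$, then $\Pi_{[0,a]}\phi$ is constant, and the group forms a single piece. Suppose $a>0$. Since $\tau_x\ge a$, every item of the group has
\begin{equation}\label{eq:heavy}
q_x^2\,\nu([a,\infty))\ge4 .
\end{equation}
Cut the group into pieces along a grid of cubes of side $a^{-1/2}$. By Claim~\ref{claim:cubes} below, there are $O_D(\ell)$ nonempty pieces. The vectors $\Pi_{[0,a]}v_x$ lie within distance $1$ of $\Pi_{[0,a]}H$. After an affine change of variables that sends a cube to $[-\frac12,\frac12]^D$, the map $\Pi_{[0,a]}\phi$ is a feature map of a mixture of kernels $G_t$ with $t\le1$. So Claim~\ref{claim:poly} gives a polynomial $\psi_0$ with $\|\Pi_{[0,a]}v_x-q_x\psi_0(x)\|\le1$ on the piece. By \eqref{eq:lowpass}, the polynomial $\psi=L\psi_0$ has error at most $1+4\sqrt2<7$.
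\end{proof}

\begin{claim}\label{claim:cubes}
The items of $P$ that satisfy \eqref{eq:heavy} occupy $O_D(\ell)$ cubes of the grid.
\end{claim}
\begin{proof}
Choose an integer $M=M(D)$ with $\big(\sum_{z\in\mathbb Z}e^{-(M-1)^2z^2/2}\big)^D\le3/2$. Color the cubes by their grid coordinates modulo $M$. Suppose that $3\ell$ cubes of one color are occupied, and take one item from each. For every $t\ge a$, the matrix of $G_t$ on these locations has unit diagonal and off-diagonal row sums at most $1/2$. It is therefore at least $I/2$. By \eqref{eq:heavy}, the Gram matrix of the $3\ell$ vectors is at least $2I$.

The sum of their squared distances to $H$ is at least the sum of the $2\ell$ smallest eigenvalues of this Gram matrix, which is at least $4\ell$. But each distance is at most $1$, a contradiction. So fewer than $3\ell M^D$ cubes are occupied.
\end{proof}

On a single cube, Taylor expansion would need a degree that grows with the qualities. We avoid this by interpolating at nodes chosen with the help of $H$.

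\begin{claim}\label{claim:poly}
Let $\nu$ be a finite measure on $[0,1]$, and let $\phi$ be a feature map of $K=\int G_t\,d\nu(t)$. Suppose all items of $P$ lie in $[-\frac12,\frac12]^D$ and have $\dist(q_x\phi(x),H)\le1$, where $\dim H\le\ell$. Then some polynomial map $\psi$ of degree less than $N=8(\ell+D)$ in each variable satisfies $q_x\|\phi(x)-\psi(x)\|\le1$ on $P$.
\end{claim}
\begin{proof}
Let $\Lambda=\sup_{0<t\le1}t^{\ell+D/2}\nu([t,1])$. If $\Lambda=0$, then $\phi$ is constant and there is nothing to prove. Otherwise fix a $t$ at which the expression is at least $\Lambda/2$, and put $\gamma=t^{D/2}\nu([t,1])$. Thus $\gamma t^\ell\ge\Lambda/2$.

\emph{Choosing the nodes.} For $t'\in[t,1]$, the density of the normal distribution $\mathcal N(0,t'I)$ is everywhere at least $t^{D/2}$ times that of $\mathcal N(0,tI)$. These are the spectral densities of $G_{t'}$ and $G_t$, so $K-\gamma G_t$ is positive semidefinite. Hence a linear contraction sends $\phi(x)$ to $\sqrt\gamma\,g(\sqrt t\,x)$ for all $x$.

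Fix $i\le D$, and write $x(i)$ for the $i$th coordinate of $x$. Keep only the $\ell+1$ entries of $g$ that belong to the monomials $1,x(i),\ldots,x(i)^\ell$. Some unit vector $c\in\RR^{\ell+1}$ is orthogonal to the resulting image of $H$. Therefore the polynomial $p(z)=\sum_{j=0}^\ell c_jt^{j/2}z^j/\sqrt{j!}$ satisfies
\[
q_x\sqrt\gamma\,e^{-D/8}\,|p(x(i))|\le1\qquad\text{for all }x\in P.
\]
Factor $p(z)=b\prod_j(z-z_j)$ over $\mathbb C$, and let $M=|b|\prod_j\max(1,|z_j|)$. Every coefficient of $p$ is at most $2^\ell M$ in absolute value, so
\[
M\ge2^{-\ell}\,t^{\ell/2}/\sqrt{(\ell+1)!}.
\]
If $|z_j|\le1$, let $y_j$ be the point of $[-\frac12,\frac12]$ nearest to $z_j$. Otherwise let $y_j=0$. In both cases $|z-z_j|\ge\max(1,|z_j|)\,|z-y_j|$ for all $z\in[-\frac12,\frac12]$. Let $\pi_i$ be the monic polynomial of degree $N$ whose roots are the $y_j$, padded with zeros. On the interval we have $|\pi_i|\le1$ and $M|\pi_i|\le|p|$. Consequently
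\begin{equation}\label{eq:nodes}
q_x\,|\pi_i(x(i))|\le e^{D/8}\,2^\ell\sqrt{2(\ell+1)!/\Lambda}\qquad\text{for all }x\in P.
\end{equation}

\emph{Interpolating.} We may take $\phi(x)=(\cos\ip{\xi}{x},\sin\ip{\xi}{x})$, viewed as a square-integrable function of $\xi$ under the measure $\int\mathcal N(0,tI)\,d\nu(t)$. This shows that $\phi$ is smooth, with
\[
\|\partial^\alpha\phi(x)\|^2=\prod_i(2\alpha_i-1)!!\int t^{|\alpha|}\,d\nu(t).
\]
For $|\alpha|\ge N$, the integral is at most
\[
\int t^Nd\nu(t)=\int_0^1Nt^{N-1}\nu([t,1])\,dt\le\frac{N\Lambda}{N-\ell-D/2}\le2\Lambda .
\]
Let $\mathcal I_i$ be Hermite interpolation in the $i$th variable at the roots of $\pi_i$, and let $\psi=\mathcal I_1\cdots\mathcal I_D\phi$. These operators commute, so $\phi-\psi$ is a signed sum of the terms $\prod_{i\in J}(1-\mathcal I_i)\phi$ over the nonempty sets $J\subseteq\{1,\ldots,D\}$.

At $x$, such a term equals $\prod_{i\in J}\pi_i(x(i))$ times a divided difference of order $N$ in each variable of $J$. By the Hermite--Genocchi formula, the divided difference is $(N!)^{-|J|}$ times an average of the derivative $\big(\prod_{i\in J}\partial_i^N\big)\phi$. Since $(2N-1)!!\le2^NN!$, its norm is at most
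\[
\sqrt{2\Lambda}\,(2^N/N!)^{|J|/2}\le\sqrt{2\Lambda\cdot2^N/N!}.
\]
Apply \eqref{eq:nodes} to one factor $\pi_i$, and bound the others by $1$. Summing over $J$ and squaring gives
\[
q_x^2\|\phi(x)-\psi(x)\|^2\le4^{D+\ell+1}e^{D/4}\,2^N\cdot\frac{(\ell+1)!}{N!}.
\]
Put $u=\ell+D\ge2$, so that $N=8u$. Then $4^{u+1}e^{D/4}2^N\le2^{12u}$, while $N!/(\ell+1)!\ge(4u)^{4u}\ge2^{12u}$. So the right side is at most $1$.
\end{proof}

We close the section by showing that a guarantee for all radial kernels cannot have a subexponential approximation factor, whatever the size.

For a set $Z$ of $k-m$ distinct locations, let $\det(W\mid Z)$ be the Gram determinant of the items $W$ after projecting orthogonally to the span of $\phi(Z)$. Assume that $\phi(Z)$ is linearly independent. Give the points of $Z$ a common quality tending to infinity, and apply \eqref{eq:composable} to the two data sets $P$ and $Z$. In the limit only the $k$-sets that contain $Z$ matter. So every $\alpha$-composable coreset satisfies
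\begin{equation}\label{eq:adversary}
\max_{W\subseteq P,\ |W|=m}\det(W\mid Z)\le\alpha\max_{W\subseteq c(P),\ |W|=m}\det(W\mid Z).
\end{equation}

\begin{theorem}[Tightness of the Approximation Factor]\label{thm:radial-tight}
For every $s$ and every $k$ divisible by $4$, there is a mixture of two Gaussians on $\RR^2$ that has no $1.1^k$-composable coreset of size $s$.
\end{theorem}
\begin{proof}
Let $K=(1-b)G_t+bG_1$ with $b=t^{3/2}$. Let $Z$ consist of three non-collinear points, and let $(\theta_z)_{z\in Z}$ be the barycentric coordinates of a point $x$. The squared distance from $\phi(x)$ to the span of $\phi(Z)$, divided by $b$, is
\[
\min_c\ \frac{1-b}{b}\Big\|g(\sqrt t\,x)-\sum_zc_zg(\sqrt t\,z)\Big\|^2+\Big\|g(x)-\sum_zc_zg(z)\Big\|^2 .
\]
As $t\to0$, this tends to $\|g(x)-\sum_z\theta_zg(z)\|^2$. Indeed, $g(\sqrt t\,y)=(1,\sqrt t\,y,0,\ldots)+O(t)$, so the choice $c=\theta$ makes the first term $O(\sqrt t)$. Conversely, the minimizers are bounded because the $g(z)$ are independent, and they make the first norm $O(t^{3/4})$. Its entries of degree $0$ and $1$ then force $c=\theta+O(t^{1/4})$.

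For $1\le i,j\le s+1$, let $x_j=(jR,\,0.1)$ have quality $1$, and let
\[
Z_i=\{(iR,-0.1),\ (R^2,0),\ (-R^2,0)\}.
\]
As $R\to\infty$, the barycentric coordinates of $x_j$ with respect to $Z_i$ tend to $(-1,1,1)$. The limit above then tends to $4+2e^{-0.02}>5.96$ if $j=i$, and to $4$ otherwise. Fix $R$ large and then $t$ small, so that the squared distance is at least $5.95b$ for $j=i$ and at most $4.01b$ for $j\ne i$.

Let $P$ consist of $m=k/4$ distant translates of $\{x_1,\ldots,x_{s+1}\}$. A coreset of size $s$ omits some $x_i$ from each translate. Let $Z$ be the union of the corresponding translates of $Z_i$. By Hadamard's inequality, the maximum on the right of \eqref{eq:adversary} is at most $(4.01b)^m$. As the translates move apart, the omitted items give at least $(1-o(1))(5.95b)^m$ on the left, uniformly over the finitely many choices. Hence $\alpha\ge1.48^{k/4}>1.1^k$.
\end{proof}

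\section{Linear Size Suffices for the Gaussian Kernel}\label{sec:gauss}

Rescaling the locations, we assume $K=G_1$ and $\phi=g$.

\begin{theorem}[Product Rule for Heights]\label{thm:product}
Let $Q_i\in\Qc_{k_i}$ for $i=1,\ldots,r$. There is an operator $Q\in\Qc_{r^D(k_1+\cdots+k_r)}$ on $\ell_2(\NN^D)^{\otimes r}$ such that
\[
h_Q\big(g(x)^{\otimes r}\big)=\prod_{i=1}^rh_{Q_i}(g(x))\qquad\text{for all }x\in\RR^D.
\]
\end{theorem}
\begin{proof}
For $\gamma\in\NN^D$, throw $\gamma(l)$ balls of color $l$, for each $l\le D$, independently and uniformly into $r$ bins. The probability that the bins have contents $\alpha_1,\ldots,\alpha_r\in\NN^D$ is
\[
p_\gamma(\alpha_1,\ldots,\alpha_r)=\frac{\gamma!}{r^{|\gamma|}\,\alpha_1!\cdots\alpha_r!}
\]
if $\sum_i\alpha_i=\gamma$, and $0$ otherwise. Let $b_\gamma$ be the tensor with entries $\sqrt{p_\gamma}$. These tensors are orthonormal. Comparing entries gives $g(x)^{\otimes r}=\sum_\gamma g(\sqrt r\,x)_\gamma\,b_\gamma$. Let $\Pi$ project onto the closed span of the $b_\gamma$, and set
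\[
Q=\Pi\big(I-(I-Q_1)\otimes\cdots\otimes(I-Q_r)\big)\Pi .
\]
Then $0\preceq Q\preceq I$, and the required identity holds because $\Pi$ fixes $g(x)^{\otimes r}$.

It remains to bound the trace. Let $\hat Q_i$ be $Q_i$ acting on the $i$th tensor factor. The $\hat Q_i$ commute and have spectra in $[0,1]$, so $Q\preceq\sum_i\Pi\hat Q_i\Pi$. Given $\gamma$, the contents of all other bins determine the contents of bin $i$. Thus only diagonal entries of $Q_i$ contribute to
\[
\ip{b_\gamma}{\hat Q_ib_\gamma}=\sum_\alpha(Q_i)_{\alpha\alpha}\,p_\gamma(\alpha_i=\alpha).
\]
For each fixed $\alpha$, the negative binomial series gives
\[
\sum_\gamma p_\gamma(\alpha_i=\alpha)=\prod_{l=1}^D\ \sum_{c\ge\alpha(l)}\binom{c}{\alpha(l)}r^{-\alpha(l)}\Big(1-\frac1r\Big)^{c-\alpha(l)}=r^D .
\]
All terms are nonnegative, so $\tr(\Pi\hat Q_i\Pi)=r^D\tr Q_i$.
\end{proof}

\begin{corollary}\label{cor:lift}
If $S^{(r)}$ is an $(r^{D+1}k,\beta)$-height coreset of $P^{(r)}$, then $S$ is a $(k,\beta^{1/r})$-height coreset of $P$.
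\end{corollary}
\begin{proof}
The vectors $v_x^{\otimes r}$ have the Gram matrix of $P^{(r)}$. For $Q\in\Qc_k$, Theorem~\ref{thm:product} applied to $r$ copies of $Q$ gives $h_Q(P)^r\le\beta\,h_Q(S)^r$.
\end{proof}

Combined with a general-purpose height coreset, this corollary already gives nearly linear size, as we show in Section~\ref{sec:twice}. To reach linear size we need a $\beta$ that does not depend on $k$. We obtain it from the product rule with two different factors.

\begin{theorem}\label{thm:linear}
For the Gaussian kernel, Algorithm~\ref{alg:witness} with $\beta=4^{D+8}$ makes fewer than $2^{D+4}k$ steps.
\end{theorem}
\begin{proof}
Let $\rho=2^{D+3}$ and $m=\rho k$, so that $\sqrt\beta=32\rho$. Suppose there are at least $2m$ steps, and take $x_j$, $a_i$, $Q$ and $E$ from Lemma~\ref{lem:run}. The locations are distinct, since parallel vectors $v_i,v_j$ would give $E_{ij}E_{ji}=1$. So the vectors $g_j=g(x_j)$ are linearly independent. By Claim~\ref{claim:weights} below, there are weights $w_j>0$ such that
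\[
Y=\Big(I+\sum_jw_jg_jg_j^T\Big)^{-1}\qquad\text{satisfies}\qquad w_j\ip{g_j}{Yg_j}=\frac1\rho\ \text{ for all }j.
\]
Let $W$ be the operator with columns $\sqrt{w_j}\,g_j$, and let $B=\rho\,W^TYW$. This matrix has unit diagonal and $0\preceq B\preceq\rho I$, so $\|B\|_F^2\le\rho m$. Moreover $\tr(I-Y)=\tr(W^TYW)=k$, so $I-Y\in\Qc_k$.

Consider the entrywise product $A_{ij}=E_{ij}B_{ij}$. Let $U$ be its upper triangular part, including the unit diagonal. The bounds on $E$ give
\begin{equation}\label{eq:U}
\|U\|_F\le\sqrt{\rho m},\qquad\|U-A\|_*\le\sqrt m\,\beta^{-1/2}\|B\|_F\le\frac{m}{32\sqrt\rho}.
\end{equation}

Next we approximate $A$ by a matrix of rank at most $m/2$. We have $A_{ij}=\ip{y_i}{z_j}$, where
\[
y_i=a_i\otimes\rho\sqrt{w_i}\,Yg_i,\qquad z_j=v_j\otimes\sqrt{w_j}\,g_j .
\]
Since $Y^2\preceq Y$, we get $\|y_i\|^2\le2\beta^{-1/2}\rho=1/16$. Apply Theorem~\ref{thm:product} to the pair $Q$, $I-Y$, and then apply \eqref{eq:round}. This gives a subspace $H$ of dimension at most $2\cdot2^D\cdot2k=m/2$ with
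\[
\dist(z_j,H)^2\le2\,h_Q(v_j)\cdot w_j\ip{g_j}{Yg_j}\le\frac1\rho .
\]
The matrix $A'_{ij}=\ip{y_i}{\Pi_Hz_j}$ has rank at most $m/2$. The inequality $\|X_1^TX_2\|_*\le\|X_1\|_F\|X_2\|_F$ gives
\[
\|A-A'\|_*\le\sqrt{m/16}\cdot\sqrt{m/\rho}=\frac{m}{4\sqrt\rho}.
\]
Together with \eqref{eq:U}, this yields
\[
\|U\|_F\,\|U-A'\|_*\le\tfrac{9}{32}\,m^{3/2}<(m/2)^{3/2},
\]
which contradicts Lemma~\ref{lem:tri}.
\end{proof}

\begin{claim}\label{claim:weights}
Let $g_1,\ldots,g_m$ be linearly independent and let $0<\theta<1$. There are $w_j>0$ with $w_j\ip{g_j}{(I+\sum_iw_ig_ig_i^T)^{-1}g_j}=\theta$ for all $j$.
\end{claim}
\begin{proof}
Work in the span of the $g_j$, and let
\[
f(u)=\log\det\Big(I+\sum_je^{u_j}g_jg_j^T\Big)-\theta\sum_ju_j .
\]
By Cauchy--Binet, the determinant is $\sum_J\Delta_J\exp(\sum_{j\in J}u_j)$, where $\Delta_J>0$ is the Gram determinant of the subset $J$. Keeping only the term $J=\{j:u_j>0\}$ gives
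\[
f(u)\ge\min_J\log\Delta_J+\min(\theta,1-\theta)\,\|u\|_1.
\]
So $f$ has a minimizer. The equations $\nabla f=0$ are the claimed identities for $w_j=e^{u_j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Let $r=\lceil(2D+16)/\eps\rceil$. Run Algorithm~\ref{alg:witness} on $P^{(r)}$ with parameters $r^{D+1}k$ and $\beta=4^{D+8}$. By Theorem~\ref{thm:linear}, it returns fewer than $2^{D+4}r^{D+1}k$ items. Since $\beta^{1/r}\le2^\eps\le1+\eps$, Corollary~\ref{cor:lift} and Lemma~\ref{lem:height} finish the proof.
\end{proof}

The size has the right form: a linear function of $k$, multiplied by a factor exponential in $D$.

\begin{theorem}[Lower Bound on the Size]\label{thm:gauss-tight}
Let $k,D\ge2$ and $0<\eps\le1/25$. Every $(1+\eps)^k$-composable coreset for the Gaussian kernel on $\RR^D$ has size at least $\frac k6(25\eps)^{-(D-1)/2}$.
\end{theorem}
\begin{proof}
Let $m=\lfloor k/2\rfloor\ge k/3$ and $\theta=5\sqrt\eps$. By comparing volumes, a maximal $\theta$-separated subset of the unit ball of $\RR^{D-1}$ has at least $\theta^{-(D-1)}$ points. Raising it to a hemisphere gives a $\theta$-separated set $X$ of unit vectors in $\RR^D$. Let $z_i=(iR,0,\ldots,0)$, and let $P$ consist of the items $z_i+\eta u$ of quality $1$, for $1\le i\le m$ and $u\in X$.

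Suppose that $c$ is $\alpha$-composable and has size less than $m|X|/2$. Then $c(P)$ omits an item $z_i+\eta u_i$ from at least half of the $m$ clusters. In the other clusters choose $u_i\in X$ arbitrarily. Let $Z$ consist of the points $z_i-\eta u_i$, together with the origin if $k$ is odd. The squared distance from $g(z_i+\eta u)$ to the span of $g(Z)$ is at most
\[
1-e^{-\eta^2\|u+u_i\|^2}\le\eta^2\big(4-\|u-u_i\|^2\big).
\]
At most $m/2$ items of $c(P)$ have $u=u_i$. By Hadamard's inequality, the maximum on the right of \eqref{eq:adversary} is at most $(4\eta^2)^m(1-\theta^2/4)^{m/2}$. As $R\to\infty$, the items $z_i+\eta u_i$ give a value tending to $(1-e^{-4\eta^2})^m$ on the left, uniformly over the choices of the $u_i$. Letting $\eta\to0$, we conclude that
\[
\alpha\ge(1-\theta^2/4)^{-m/2}\ge e^{25\eps k/24}>(1+\eps)^k.\qedhere
\]
\end{proof}

\section{Two Runs of Greedy are Almost Optimal}\label{sec:twice}

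We now remove the SDPs. Because Corollary~\ref{cor:lift} takes an $r$th root, any height coreset with polynomial $\beta$ is good enough. The next theorem does not use the kernel.

\begin{theorem}\label{thm:double}
For linearly independent vectors, Algorithm~\ref{alg:double} returns a $(k,\,15(s_2+16))$-height coreset of size at most $s_1+s_2=O(k\log^2(2k))$.
\end{theorem}

The proof rests on a convergence estimate, whose two steps are arguments from \cite{BCD11} and \cite{DPW13}.

\begin{lemma}\label{lem:converge}
Suppose Greedy runs for $T(\ell)$ steps on vectors that lie within distance $\delta>0$ of a subspace $H$ with $\dim H\le\ell$. Then $\sigma_{T(\ell)}^2\le8\delta^2$.
\end{lemma}
\begin{proof}
Let $u_1,u_2,\ldots$ be the picks. We may assume $\sigma_{T(\ell)}>0$. Choose $c\in\RR^{\ell+1}$ with $\|c\|_1=1$ such that $\sum_jc_ju_j$ is orthogonal to $H$. This vector has norm at most $\delta$. Along the $i$th Gram--Schmidt direction, the component of $u_j$ is zero for $j<i$, equals $\sigma_i$ for $j=i$, and is at most $\sigma_i$ in absolute value for $j>i$. Therefore
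\[
|c_i|\le\frac{\delta}{\sigma_{\ell+1}}+\sum_{j>i}|c_j| .
\]
Backward induction gives $1=\|c\|_1\le2^{\ell+1}\delta/\sigma_{\ell+1}$. With $b_j=\sigma_j^2/(4\delta^2)$, this reads $b_{\ell+1}\le4^\ell$.

Next project $u_{j+1},\ldots,u_{j+2\ell}$ orthogonally to $u_1,\ldots,u_j$. The projected vectors have norm at most $\sigma_j$, and they lie within $\delta$ of the projection of $H$. So the $\ell$ largest eigenvalues of their Gram matrix sum to at most $2\ell\sigma_j^2$, and the other $\ell$ sum to at most $2\ell\delta^2$. The determinant of this matrix is at least $\sigma_{j+2\ell}^{4\ell}$. By the AM--GM inequality, $\sigma_{j+2\ell}^4\le4\sigma_j^2\delta^2$, that is, $b_{j+2\ell}\le\sqrt{b_j}$. Starting at $j=\ell+1$ and applying this $\lceil\log_2(2\ell)\rceil$ times gives $b_{T(\ell)}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
Assume $|P|>s_2$. Then $\lambda>0$ by independence. Let $S=S_1\cup S_2$ and fix $Q\in\Qc_k$. The first run is also a valid run of Greedy on $S_1$ alone. So \eqref{eq:round} and Lemma~\ref{lem:converge} give
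\begin{equation}\label{eq:lambda}
\lambda\le16\,h_Q(S_1).
\end{equation}

The second run acts on the vectors $u_x=(v_x,\sqrt\lambda\,e_x)$, where the $e_x$ are orthonormal. Every $v_x$ is within $\sqrt\lambda$ of the span of $S_1$. Hence every $u_x$ is within $\sqrt{2\lambda}$ of a subspace of dimension $s_1$. By Lemma~\ref{lem:converge}, every $u_x$ has squared distance at most $16\lambda$ from the span of $\{u_y:y\in S_2\}$. For $x\notin S_2$, the coordinate $e_x$ accounts for $\lambda$ of this. We can therefore write
\[
v_x=\sum_{y\in S_2}c_yv_y+z\qquad\text{with}\qquad\|c\|_2^2+\frac{\|z\|^2}{\lambda}\le15 .
\]
So regularization bounds the coefficients by an absolute constant. The function $\sqrt{h_Q}$ is a seminorm dominated by the norm. By Cauchy--Schwarz and \eqref{eq:lambda},
\[
h_Q(v_x)\le15\Big(\sum_{y\in S_2}h_Q(v_y)+\lambda\Big)\le15(s_2+16)\,h_Q(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
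We may assume that the locations are distinct, since only an item of highest quality at each location affects the heights. The vectors of every lift are then linearly independent. Run Algorithm~\ref{alg:double} on $P^{(r)}$ with parameter $k'=r^{D+1}k$. By Theorem~\ref{thm:double}, both the size and the factor $\beta$ are $O(k'\log^2(2k'))$. Thus $\log\beta=O_D(\log(2kr))$, and some $r=O_D(\eps^{-1}\log(2k/\eps))$ has $\beta^{1/r}\le1+\eps$. Corollary~\ref{cor:lift} and Lemma~\ref{lem:height} give the guarantee. The running time is that of the two runs of Greedy.
\end{proof}

\section{Application to Distributed, Streaming and Standard Determinant Maximization}\label{sec:apps}

\begin{corollary}
Fix $D$, and let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] For every radial kernel and every partition of the data among machines, one message of $\mathrm{poly}(k)$ items from each machine lets a coordinator find a $2^{O(k)}$-approximation in polynomial time. For the Gaussian kernel, messages of $O_D(k\eps^{-D-1})$ items give the factor $(1+\eps)^ke^{k+o(k)}$.
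\item[(b)] For the Gaussian kernel and a stream of known length $n$, one pass with memory for $O_D(k\eps^{-D-1}\log^{D+2}n)$ items retains a $(1+\eps)^k$-approximate solution.
\item[(c)] For the Gaussian kernel, a $(1+\eps)$-approximation to $\maxdet_k(P)$ can be found in time $n\,(2k/\eps)^{O_D(1)}+(2k/\eps)^{O_D(k)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), run the $e^{k+o(k)}$-approximation algorithm of \cite{Nik15} on the union of the coresets.

For (b), note that a union of $(k,\beta)$-height coresets is a $(k,\beta)$-height coreset of the union. Taking a height coreset of a height coreset multiplies the factors. Use the merge-and-reduce method (see \cite{AHV04}) on a binary tree with $L=O(\log n)$ levels, applying Theorem~\ref{thm:gauss}(a) with accuracy $\eps/2L$ at each node. At most two coresets per level are stored at any time, and $(1+\eps/2L)^L\le1+\eps$.

For (c), apply Theorem~\ref{thm:gauss}(b) with accuracy $\eps/2k$, and try all $k$-subsets of the coreset.
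\end{proof}

\section{Conclusion}
The $k^k$ barrier for composable coresets does not apply to radial kernels in fixed dimension. Across this class, the best approximation factor at polynomial size is $2^{\Theta(k)}$. For the Gaussian kernel, linear size gives $(1+\eps)^k$, and ordinary Greedy nearly attains this size once the bandwidth is narrowed, the qualities are raised to a power, and the Gram matrix is regularized.

Our sizes grow at least exponentially with $D$, so they do not account for the experiments on high-dimensional data in \cite{MIOR19,GMS23}. By Theorem~\ref{thm:gauss-tight}, guarantees of the same strength there will require further assumptions on the data. We also leave open whether the exponent of $k$ in Theorem~\ref{thm:radial} must grow with $D$.

\end{document}
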